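# Hidden Shift Alignment and the Capacity of Interactive $X$-Secure $T$-Private Information Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

In $X$-secure $T$-private information retrieval (XSTPIR), $K$ messages are stored at $N$ servers. Any $X$ servers must learn nothing about the messages, and any $T$ servers must learn nothing about which message is retrieved. With one round of queries, the capacity tends to $(1-(X+T)/N)^+$ as $K\to\infty$. We show that with interaction it tends to $1-\max(X,T)/N$ for all $X,T<N$, and equals this value for every $K$ if $T\le X$. This holds for an unending sequence of users, with bounded storage that the users occasionally refresh, and with all uploads and downloads counted. We assume that servers follow the protocol, that users do not collude with servers, and that messages may be arbitrarily long.

The scheme rests on *hidden shift alignment*, in which a secret translation of the storage addresses encrypts many queries. The same idea gives private reading and writing of long messages at constant overhead without an honest majority. Assuming only one-way functions, it also gives a single-server oblivious RAM with amortized bandwidth overhead $O(\log K/\log\log K)$. Here blocks have $\lambda^2K^{o(1)}$ bits, $\lambda$ is the security parameter, and the server computes XORs.

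## 1 Introduction

A user of outsourced storage wants to hide both the data and the way it is accessed. XSTPIR, introduced by Jia, Sun and Jafar [1], measures the cost of meeting both requirements with information theoretic guarantees. The rate of a scheme is the number of desired symbols obtained per symbol of communication, and the capacity is the supremum of achievable rates.

Without a security constraint, the capacity of $T$-private retrieval is [2]

$$C_{\rm TPIR}(N,K,T)=\Big(\sum_{i=0}^{K-1}\big(\min(T,N)/N\big)^i\Big)^{-1},$$

which we read as $1$ when $T=0$. For one-round XSTPIR, [1] proves

$$C_{\rm XSTPIR}\le \frac{N-X}{N}\,C_{\rm TPIR}(N-X,K,T),\qquad \lim_{K\to\infty}C_{\rm XSTPIR}=\Big(1-\frac{X+T}{N}\Big)^+ . \tag{1}$$

The two thresholds add. In the optimal cross subspace alignment scheme, this happens because each server multiplies a share of the data by a share of the query. When $N\le X+T$, nothing is better than downloading all messages. Private read-write schemes built on cross subspace alignment inherit the requirement $N>X+T$ [5].

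For replicated storage, additional rounds do not increase capacity [3]. Our main result is that for secure storage they do. We consider the *sustained capacity* $C_{\rm S}$, for which users arrive forever, storage is bounded but may be updated, and all traffic in both directions is counted. For $X,T<N$ we prove

$$\lim_{K\to\infty}C_{\rm S}(N,K,X,T)=1-\frac{\max(X,T)}{N}.$$

For $T\le X$ no limit is needed, and privacy costs nothing beyond security. For example, with $N=2$ and $X=T=1$, the capacity rises from $1/(2K)$ to $1/2$.

The scheme also supports writes, which connects it to oblivious RAM (ORAM) [6]. If a single server only stores and returns data, and the client holds $O(1)$ blocks, every online ORAM has bandwidth overhead $\Omega(\log K)$, whatever the block size [7]. Servers that compute can go below this bound by using homomorphic encryption [8], [9] or by not colluding with each other [10], [11]. Secret-key PIR was recently obtained from one-way functions, with square-root communication [12]. To our knowledge, no single-server ORAM with sublogarithmic overhead was known from one-way functions alone. We construct one for blocks of $\lambda^2K^{o(1)}$ bits.

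Several ingredients are known. We use PIR schemes for non-colluding servers [13], [14] as inner codes. Hosting such servers on one machine behind secret permutations is an idea from [15]–[17]; in the unconditional versions, storage grows with the number of queries served between reshuffles. Amortizing over exponentially many copies appears in [19], [20]. Our converse adapts [1], [3], and our tree layout adapts [10], [21]. The new step is to let the *address* of a symbol serve as the randomness of the inner PIR scheme. A secret shift of the addresses then protects any prescribed number of queries, at a storage overhead that does not depend on that number.

*Notation:* $[m:n]=\{m,\dots,n\}$ and $x^+=\max(x,0)$. A set used as a subscript denotes the corresponding tuple of variables, and $\overline{\mathcal X}=[1:N]\setminus\mathcal X$. Entropies are in $q$-ary units, and $\log$ is to base $2$.

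## 2 Interactive XSTPIR: Problem Statement

Throughout, $0\le X<N$ and $1\le T<N$. Put

$$E=\max(X,T),\qquad \nu=\frac{N}{N-E}.$$

The messages $W=(W_1,\dots,W_K)$ are independent and uniform on $\mathbb F_q^L$. As in [1], a scheme may choose $q$ and $L$. A randomized encoder produces the initial storage of the $N$ servers.

Users $j=1,2,\dots$ arrive one at a time, and $j$ is public. User $j$ has an index $\theta_j\in[1:K]$ and fresh private randomness $F_j$. Users hold no key or other prior information.

A session has finitely many rounds. In round $r$ the user sends Server $n$ a query $Q_{n,r}$, determined by $\theta_j$, $F_j$ and the earlier answers. The answer $A_{n,r}$ is determined by the server's storage and the queries it has received in this session. The length of the answer is determined by the preceding exchange between the user and that server. After the session, each server may update its storage as a function of that storage and its own transcript.

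The *view* $V_n$ consists of the initial storage and all transcripts of Server $n$. After any number of sessions we require the following.

- **[Correctness]** User $j$ recovers $W_{\theta_j}$ with zero error.
- **[$X$-Security]** For every index sequence and every $|\mathcal X|=X$, the view $V_{\mathcal X}$ is independent of $W$.
- **[$T$-Privacy]** For every $|\mathcal T|=T$, the law of $(W,V_{\mathcal T})$ does not depend on the index sequence.

Thus privacy must hold even if the servers know the messages. For one-round schemes this is automatic [1, Lemma 1].

Let $D_j$ and $U_j$ be the expected numbers of symbols downloaded and uploaded by User $j$. We consider two capacities.

- The *download capacity* $C_{\rm D}$ is the supremum of $L/D_1$ over schemes for one user. This is the accounting used in [1].
- The *sustained capacity* $C_{\rm S}$ is the supremum of
$$R=\liminf_{m\to\infty}\frac{mL}{\sum_{j\le m}(D_j+U_j)}$$
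over schemes that serve infinitely many users with storage in a fixed finite alphabet.

The *storage overhead* is the total storage divided by $KL$.

In the *read-write* problem, User $j$ retrieves the current value of $W_{\theta_j}$ and replaces it by a value of his choice, possibly the same one. Here we require that the law of the view of any $E$ servers depend on neither the initial messages, nor the indices, nor the values written.

## 3 Capacity of Interactive XSTPIR: Results and Observations

### 3.1 Results

We begin with the download capacity, which also bounds the sustained capacity.

**Theorem 1.** *For all $N,K$ and $X,T<N$,*

$$C_{\rm D}=\frac{N-X}{N}\,C_{\rm TPIR}\big(N-X,K,(T-X)^+\big).$$

*Moreover, every user of every scheme has $D_j\ge L/C_{\rm D}$.*

This is the bound in (1) with $T$ replaced by $(T-X)^+$. The same expression is the capacity of PIR with eavesdroppers [4]. The scheme that attains it consumes its storage in one session. Our main theorem shows that its limit as $K\to\infty$ can be sustained forever.

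**Theorem 2.** *For all $N,K$ and $X,T<N$, we have $1-E/N\le C_{\rm S}\le C_{\rm D}$. Hence*

$$C_{\rm S}=1-\frac XN\quad\text{if }T\le X,\qquad\qquad \lim_{K\to\infty}C_{\rm S}=1-\frac{\max(X,T)}{N}.$$

*Every fixed rate below $1-E/N$ is sustained with storage overhead bounded independently of $K$, and with $L=2^{O(K^2)}$. Apart from occasional refreshes, a session takes two rounds.*

Refreshes can be made arbitrarily rare at no cost in storage overhead, but they cannot be eliminated.

**Theorem 3.** *Suppose the storage is never updated.*

1. *For every $R<1-E/N$ and every $m$, there is a scheme with sufficiently long messages that serves $m$ users with $D_j+U_j\le L/R$. Its storage overhead is bounded independently of $m$ and $K$.*
2. *A scheme with finite storage that serves infinitely many users has rate at most $\frac{N-X}{N}C_{\rm TPIR}(N-X,K,T)$.*

Next we allow writes.

**Theorem 4.** *Let $\bar D,\bar U>0$ satisfy $1/\bar D+1/\bar U<1-E/N$. For every $K$ there is a zero-error read-write scheme for infinitely many users with $L=2^{O(K^2)}$, average download at most $\bar DL$, and average upload at most $\bar UL$. Its storage overhead is bounded independently of $K$.*

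The last theorem trades overhead for shorter messages.

**Theorem 5.** *There is an absolute constant $c$ with the following property. Let $N=2$, $X=T=1$, $q=2$ and $K\ge16$. Let $\lambda\ge1$ be an integer, let $d\in[2:K]$ be a power of two, and suppose*

$$L\ge\lambda^2\,2^{c(d\log\log K)^2}. \tag{2}$$

*Then there is a perfectly secure and private read-write scheme with expected amortized communication $O(L\log K/\log d)$ per user. It uses $O(KL)$ bits of storage and $O(L)$ bits of user memory. The first $m$ users all obtain correct values except with probability at most $m2^{-\lambda}$.*

One of the two servers holds only random bits, so a pseudorandom function can replace it.

**Corollary 1.** *Assume that one-way functions exist. Let $K$, $L$ and the number of accesses be polynomial in the security parameter $\lambda$. For blocks of $L\ge\lambda^2K^{o(1)}$ bits, there is an online single-server ORAM with expected amortized bandwidth overhead $O(\log K/\log\log K)$. It has negligible error and is computationally secure against an honest-but-curious server. The client holds $O(1)$ blocks. The server holds $O(K)$ blocks and only stores, returns and XORs data.*

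### 3.2 Observations

#### 3.2.1 Precomputed Pads

A positive rate for $N\le X+T$ already follows from standard preprocessing in the style of [18]. Store shares of a random vector $r$ and of the pad $\sum_kr_kW_k$. The user fetches $r$ and announces $r+e_\theta$, where $e_\theta$ is a unit vector. The servers can then compute shares of $W_\theta$.

However, each user consumes a pad, and uploading a pad costs as much as a retrieval. This method sustains only half of the rate in Theorem 2. Also, a write invalidates the remaining pads. Our scheme consumes only a short key, which does not depend on the messages.

#### 3.2.2 Hidden Shift Alignment

Consider $N=2$, $X=T=1$, binary messages and $m$ users. Index the bits of each message by addresses $p=(p_1,\dots,p_m)\in(\mathbb F_2^K)^m$. Let $\mathbf w[p]\in\mathbb F_2^K$ collect bit $p$ of all the messages. Draw a uniform address $\kappa=(\kappa_1,\dots,\kappa_m)$. The servers hold independent additive shares of $\kappa$ and of the two arrays

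$$Y_1[p]=\mathbf w[p],\qquad Y_2[p]=\mathbf w[p+\kappa].$$

User $j$ fetches $\kappa$ and announces $u=\kappa_j+e_{\theta_j}$. For every $p$, the servers return their shares of

$$B_1[p]=\langle p_j,Y_1[p]\rangle,\qquad B_2[p]=\langle p_j+u,Y_2[p]\rangle .$$

Both arrays contain interference from all messages. It aligns once the user undoes the shift:

$$B_1[p]+B_2[p+\kappa]=\langle p_j,\mathbf w[p]\rangle+\langle p_j+e_{\theta_j},\mathbf w[p]\rangle=W_{\theta_j}[p].$$

A server cannot see the shift, since its shares are uniform. Each announcement is masked by its own component $\kappa_j$. So two copies of the data serve all $m$ users with perfect privacy, each at a download of about $4L$. The servers multiply shares only by public coefficients, which is why the thresholds do not add.

#### 3.2.3 Limitations

Every user learns the current shift, so users must not collude with servers. Some such trust is already implicit in $X$-security, since a user can retrieve any message. The constructions are also asymptotic, and we make no claim of practical efficiency.

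## 4 Proof of Theorem 1

We prove the converse here. Achievability is in Appendix A.

Fix a user and the indices of all earlier users. Let $S_n$ be the view of Server $n$ before the session, and let $F$ be the user's randomness. Let $\Pi_n$ be the transcript of Server $n$ in this session, and let $A$ collect all the answers.

Fix $|\mathcal X|=X$ and an integer $t\in[1:N-X]$. Put $Y_k=(S_{\mathcal X},W_{[1:k]})$. When the desired index is $\theta$, define

$$\alpha_k^{[\theta]}=H(A\mid F,Y_k),\qquad \beta_k^{[\theta]}=\underset{\mathcal B\subseteq\overline{\mathcal X},\ |\mathcal B|=t}{\operatorname{average}}\ I(S_{\mathcal B};\Pi_{\mathcal B}\mid Y_k).$$

The answers of $\mathcal X$ in round $r$ are determined by $(F,A_{<r},S_{\mathcal X})$. Therefore

$$\alpha_k^{[\theta]}=\sum_rH(A_{\overline{\mathcal X},r}\mid F,A_{<r},Y_k). \tag{3}$$

**Lemma 1.** $\ \frac{t}{N-X}\,\alpha_k^{[\theta]}\le\beta_k^{[\theta]}\le\alpha_k^{[\theta]}$.

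*Proof:* The transcript $\Pi_{\mathcal B}$ is a function of $(F,A)$, and $F$ is independent of $(S_{\mathcal B},Y_k)$. Hence

$$I(S_{\mathcal B};\Pi_{\mathcal B}\mid Y_k)\le I(S_{\mathcal B};A\mid F,Y_k)\le\alpha_k^{[\theta]}.$$

For the other direction, apply the chain rule and keep only the terms belonging to answers:

$$
\begin{aligned}
I(S_{\mathcal B};\Pi_{\mathcal B}\mid Y_k)&\ge\sum_rI(S_{\mathcal B};A_{\mathcal B,r}\mid \Pi_{\mathcal B,<r},Q_{\mathcal B,r},Y_k)\\
&=\sum_rH(A_{\mathcal B,r}\mid \Pi_{\mathcal B,<r},Q_{\mathcal B,r},Y_k)\\
&\ge\sum_rH(A_{\mathcal B,r}\mid F,A_{<r},Y_k).
\end{aligned}
$$

Average over $\mathcal B$, apply Han's inequality in each round, and use (3). $\square$

**Lemma 2.** *Suppose $|\beta_k^{[\theta]}-\beta_k^{[\theta']}|\le\eta$ for all $\mathcal X,k,\theta,\theta'$. Then, whatever the desired index, the expected download is at least*

$$\frac{N}{N-X}\,(L-\eta)\sum_{i=0}^{K-1}\Big(\frac t{N-X}\Big)^i .$$

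*Proof:* Relabel the messages so that the index in question is $1$. By correctness and security,

$$\alpha_{k-1}^{[k]}=H(W_k\mid F,Y_{k-1})+\alpha_k^{[k]}=L+\alpha_k^{[k]}. \tag{4}$$

For $k<K$, Lemma 1 gives

$$\alpha_k^{[k]}\ge\beta_k^{[k]}\ge\beta_k^{[k+1]}-\eta\ge\frac t{N-X}\,\alpha_k^{[k+1]}-\eta .$$

Iterating, we obtain $\alpha_0^{[1]}\ge(L-\eta)\sum_{i<K}(t/(N-X))^i$. By (3), $\alpha_0^{[1]}$ is at most the expected download from $\overline{\mathcal X}$. Averaging over $\mathcal X$ completes the proof. $\square$

If $T>X$, take $t=T-X$. Then $|\mathcal X\cup\mathcal B|=T$, so privacy gives $\eta=0$ and Lemma 2 applies.

If $T\le X$, equation (4) gives $\alpha_0^{[1]}\ge L$. Averaging over $\mathcal X$ shows that the download is at least $LN/(N-X)$. $\square$

## 5 Proof of Theorem 2

The upper bound follows from Theorem 1. For achievability we build a *shifted array*, which is also used in the later proofs.

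The array has positive integer parameters $a,b,M,m$. It holds $M$ records of $L$ symbols and permits $m$ private reads. Put $g=abMm$. Take $q\ge\max(N,a+b)$, and let $L$ be a multiple of $ab(N-E)q^g$. Each record is cut into $q^g$ *stripes* of $ab$ *letters*, where a letter is a vector of $L/(abq^g)$ symbols.

### 5.1 Sharing

Fix distinct $\zeta_1,\dots,\zeta_N\in\mathbb F_q$. To share $(x_1,\dots,x_{N-E})$, draw uniform $z_0,\dots,z_{E-1}$ and give Server $n$ the symbol

$$\sum_{i=0}^{E-1}z_i\zeta_n^i+\sum_{i=1}^{N-E}x_i\zeta_n^{E+i-1}. \tag{5}$$

Any $E$ shares are uniform whatever $x$ is, and all $N$ shares determine $x$. Longer strings are shared piece by piece, with expansion factor $\nu$. The sharing is linear, so the servers can apply public linear combinations to shared letters.

### 5.2 The Inner Code

We use a version of the scheme of [14], with $a+b$ virtual servers. Fix distinct $\xi_1,\dots,\xi_{a+b}\in\mathbb F_q$, and consider one stripe of each record.

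Regard the stripe of record $i$ as $b$ polynomials $f_{i,1},\dots,f_{i,b}$ of degree less than $a$, with letters as coefficients. For $v\in[1:a+b]$, define the column

$$y_v=\big(f_{i,s}(\xi_v)\big)_{i\in[1:M],\,s\in[1:b]} .$$

Let $G$ be the additive group of $a\times Mb$ matrices over $\mathbb F_q$. For $\theta\in[1:M]$, let $\Delta_v(\theta)\in G$ have a one in row $r$ and column $(\theta,s)$ whenever $r+s=v$, and zeros elsewhere. Put $\Delta_v(0)=0$, which represents a null read.

**Lemma 3.** *For every $\rho\in G$ and $\theta\in[1:M]$, the columns $(\rho+\Delta_v(\theta))y_v$, $v\in[1:a+b]$, determine the stripe of record $\theta$.*

*Proof:* Row $r$ of $\rho y_v$ equals $\phi_r(\xi_v)$, where $\phi_r$ has degree less than $a$ and does not depend on $v$. Row $r$ of $\Delta_v(\theta)y_v$ equals $f_{\theta,v-r}(\xi_v)$ for $v\in[r+1:r+b]$, and is zero for the other $a$ values of $v$.

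Those $a$ values determine $\phi_r$. Subtracting it yields $f_{\theta,s}(\xi_{r+s})$ for every $s$. As $r$ ranges over $[1:a]$, we obtain each $f_{\theta,s}$ at $a$ distinct points. $\square$

### 5.3 The Shifted Array

Since $|G^m|=q^g$, we may index the stripes by $p=(p_1,\dots,p_m)\in G^m$. Write $y_v[p]$ for the column of stripe $p$. The key consists of independent uniform shifts

$$\kappa_v=(\kappa_{v,1},\dots,\kappa_{v,m})\in G^m,\qquad v\in[1:a+b].$$

The servers hold shares of the key and of

$$Y_v[p]=y_v[p+\kappa_v],\qquad v\in[1:a+b],\ p\in G^m .$$

There are three operations.

**Create.** Upload shares of a fresh key. Records not yet written count as zero and have all-zero shares.

**Write record $i$, with $i$ public.** Fetch the key and upload fresh shares of the entries $(i,s)$ of all $Y_v[p]$. These depend only on record $i$ and the key. The upload is $\frac{a+b}{a}\nu L$.

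**The $j$-th read, with $\theta\in[0:M]$ secret.** Fetch the key and send all servers

$$u_{v,j}=\kappa_{v,j}+\Delta_v(\theta),\qquad v\in[1:a+b].$$

The servers return their shares of $B_v[p]=(p_j+u_{v,j})Y_v[p]$ for all $v$ and $p$. The download is $\frac{a+b}{b}\nu L$. We have

$$B_v[p-\kappa_v]=\big(p_j+\Delta_v(\theta)\big)\,y_v[p].$$

So for $\theta\ne0$, Lemma 3 with $\rho=p_j$ recovers every stripe of record $\theta$.

In addition to the costs listed, each operation exchanges at most $2N(a+b)g$ symbols for the key and the announcements. This amount does not grow with $L$.

**Lemma 4.** *Suppose a protocol uses shifted arrays with independent keys, and uploads all other data as fresh shares. Suppose that its sequence of operations, including their secret arguments, is independent of the keys and the sharing randomness. Given that sequence, all shares and announcements received by any $E$ servers are jointly uniform.*

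*Proof:* Condition also on the keys. Then the announcements and all shared values are fixed, and by (5) the shares at $E$ servers are jointly uniform. So these shares are independent of the keys. Each announcement is a fixed matrix plus a key component that occurs in no other announcement. Hence the announcements are jointly uniform and independent of the shares. $\square$

The servers' answers are functions of what they have received. Therefore the law of their view depends only on the public schedule of operations.

### 5.4 Serving Users Forever

Take $a=1$, $M=K$ and $m=(\gamma+1)K$ for an integer $\gamma$, and store the messages as the records. Divide the users into epochs of $\gamma K$. Each user performs one read. The last user of an epoch also reads all $K$ records and replaces the array by a new one with a fresh key.

The schedule is fixed in advance. By Lemma 4, the view of any $E$ servers has the same law for all messages and all indices. This gives both security and privacy.

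An epoch contains $(\gamma+1)K$ reads and $K$ writes. Apart from keys and announcements, the traffic per user is

$$\nu L\left[\Big(1+\frac1\gamma\Big)\Big(1+\frac1b\Big)+\frac{b+1}{\gamma}\right].$$

With $\gamma=b^2$ and $b\to\infty$, this tends to $\nu L$. So every rate below $1/\nu=1-E/N$ is sustained.

The choice of $b$ does not depend on $K$, and the storage is $(b+1)\nu KL$ plus the key. Since $g=O(K^2)$, a length $L=2^{O(K^2)}$ meets the divisibility condition and makes the remaining traffic as small a fraction as required. Finally, $C_{\rm D}=1-X/N$ for $T\le X$, and in general $C_{\rm D}\to1-E/N$ as $K\to\infty$. $\square$

## 6 Proof of Theorem 3

For the first part, use one shifted array with $a=1$, $M=K$ and $m$ reads. Choose $b$ with $(1+1/b)\nu<1/R$, and then take $L$ large. The storage overhead is $(b+1)\nu+o(1)$.

For the second part, let $S_n$ now denote the fixed storage of Server $n$. The proofs of Lemmas 1 and 2 remain valid with this meaning. Put $\Omega=(W,S_{[1:N]})$ and $t=\min(T,N-X)$. Fix $|\mathcal B|=t$, and let $\Pi^j_{\mathcal B}$ be the transcript of $\mathcal B$ in session $j$.

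Draw the indices independently and uniformly. Since the storage never changes, the pairs $(\theta_j,\Pi^j_{\mathcal B})$ are independent given $\Omega$. By privacy,

$$\sum_{j\le m}I(\theta_j;\Pi^j_{\mathcal B}\mid\Omega)=I(\theta_{[1:m]};\Pi^{[1:m]}_{\mathcal B}\mid\Omega)\le I(\theta_{[1:m]};\Pi^{[1:m]}_{\mathcal B})+H(\Omega)=H(\Omega).$$

The right side does not depend on $m$, so $I(\theta_j;\Omega,\Pi^j_{\mathcal B})\to0$. By Pinsker's inequality, the total variation distance between the laws of $(\Omega,\Pi^j_{\mathcal B})$ under any two values of $\theta_j$ tends to zero.

The conditional entropy of a variable with a fixed finite alphabet is uniformly continuous in total variation, regardless of the alphabet of the conditioning variable [23]. Apply this to $H(S_{\mathcal B}\mid\Pi^j_{\mathcal B},Y_k)$. It follows that Lemma 2 applies to User $j$ with $\eta_j\to0$, which gives the stated bound. $\square$

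## 7 Proof of Theorem 4

The hypothesis says that $\nu/\bar D+\nu/\bar U<1$. We can therefore choose $a,b$, and then $\gamma$, so that

$$\Big(1+\frac1\gamma\Big)\frac{a+b}{b}\,\nu<\bar D,\qquad \Big(1+\frac1\gamma\Big)\frac{a+b}{a}\,\nu<\bar U.$$

Use epochs of $\gamma K$ users and a shifted array with $M=m=(\gamma+1)K$. At the start of an epoch, the first $K$ records hold the current messages. A table, stored in shared form, lists the record that holds the current value of each message.

The $j$-th user of the epoch downloads the table and privately reads the record he needs. He writes the new value to record $K+j$ and uploads fresh shares of the updated table. The last user also privately reads the $K$ current values and starts a new array and table.

Every write goes to a position fixed in advance. Thus the schedule is independent of all inputs, and Lemma 4 gives security and privacy.

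Each epoch has $(\gamma+1)K$ reads and as many writes, which gives the stated costs. Tables, keys and announcements add $O(K^2)$ symbols per operation. This is negligible for a suitable $L=2^{O(K^2)}$. The records occupy at most $(\gamma+1)\frac{a+b}{a}\nu KL$ symbols. $\square$

## 8 Proof of Theorem 5

The message length above is exponential because one array holds everything. We now arrange small arrays in a $d$-ary tree, as is done with two-server PIR in [10]. We allow the tree to lose entries, and we repair the losses with an erasure code.

Put

$$z=\big\lceil3\ln\big(16(1+\log 3K)\big)\big\rceil,\qquad M=2zd,\qquad \Lambda=\lambda+M .$$

Then $M=O(d\log\log K)$. All arrays have $q=2$, $a=b=1$, $M$ records and $m=M$ reads. Their record length $\ell$ is $L/\Lambda$, rounded up to a multiple of $\lceil\log2\Lambda\rceil\,2^{M^2}$. For any fixed $c'$, condition (2) with $c$ large enough ensures

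$$\ell\le 2L/\Lambda,\qquad \ell\ge\lambda M^2(\log K)^{c'}. \tag{6}$$

### 8.1 A Lossy Log

A *log* runs for $3K$ steps. Step $t$ performs a lookup and then inserts entry $t$, which has $\ell$ bits. A lookup is either a dummy or asks for an earlier entry. We assume that the lookup sequence is independent of the log's randomness, and that it asks for each entry at most once.

Let $\tau_i=zd^{i+1}$, and let $h\ge0$ be the least integer with $\tau_h\ge3K$. Then $h\le\log_d3K$. The nodes at level $i\in[0:h]$ are the strings in $[1:d]^i$. Each entry receives an independent uniform *label* in $[1:d]^h$.

Each node has a shifted array, a public count of its reads, and a shared directory giving the number and label of the entry in each record. The log works as follows.

**Insert.** Write the entry to the next record of the root.

**Flush.** At the end of step $t$, for $i=0,\dots,h-1$ in this order, flush every node of level $i$ if $\tau_i$ divides $t$. To flush a node, download its contents and write exactly $2z$ records to each child. These hold the entries whose labels begin with that child's string. Drop any excess, and pad any shortfall with zeros. Then replace the flushed array by an empty one with a fresh key.

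**Lookup.** Announce the label of the requested entry, or a fresh uniform label for a dummy. At each node on that label's path, download the directory and perform one read, unless all $M$ reads have been used. Read the requested entry if it is there, and make a null read otherwise.

A directory is shared afresh whenever its node is written.

No array runs out of records. The root receives at most $zd$ records during the life of its array. Any other array receives at most $d$ batches of $2z$ records.

**Lemma 5.** *The announced labels are independent and uniform. Each lookup fails with probability at most $1/16$, and failure is detected. The amortized communication is $O((h+1)\ell)$ per step, and the storage is $O(K\ell)$.*

*Proof:* No label is announced twice, and the choice of which label to announce is independent of the labels. This proves the first claim.

A flush of level $i$ at time $t$ involves only entries inserted during $(t-\tau_i,t]$. A given entry is dropped there only if at least $2z$ of the others share its first $i+1$ digits. Their number is binomial with mean at most $\tau_i/d^{i+1}=z$. By the Chernoff bound, the probability is at most $e^{-z/3}$.

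If the entry is not dropped, its level $i$ at lookup is determined by the times of insertion and lookup. Its node has no reads left only if at least $2zd$ earlier lookups in the current period share its first $i$ digits. That number is binomial with mean at most $\tau_i/d^i=zd$, so the probability is at most $e^{-zd/3}$.

The total failure probability is thus at most $(h+1)e^{-z/3}\le1/16$. The directories and read counts show when a failure occurs.

By (6), a key or a directory has $O(\ell)$ bits. So each read or write costs $O(\ell)$, and a lookup costs $O((h+1)\ell)$. Flushing level $i$ costs $O(d^iM\ell)=O(\tau_i\ell)$, once every $\tau_i$ steps.

Level $i<h$ holds at most $2\tau_i<6K$ records, and these bounds form a geometric sequence. Level $h$ receives at most $6K$ records in total. There are $O(K)$ nodes, so their keys and directories take $O(K\ell)$ bits to create and store. $\square$

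### 8.2 The Read-Write Scheme

Encode each message with a Reed–Solomon code into $2\Lambda$ pieces of $\ell$ bits, any $\Lambda$ of which determine it. Run $2\Lambda$ independent logs in parallel, one for each piece. An epoch serves $K$ users and has three phases.

1. The first $K$ steps insert the current messages, with dummy lookups.
2. In each of the next $K$ steps, a user looks up the current entry of his message, decodes it, and inserts the new value as a new entry.
3. The last $K$ steps look up the current entry of every message, and insert zeros.

The last user of an epoch runs phase 3 together with phase 1 of the next epoch, one message at a time. Every entry is looked up at most once. If decoding fails, the user continues with the value zero, so the lookup sequence depends only on the indices.

For each message we must store its current entry number and its $2\Lambda$ labels. For this we use the following result of [22]. There is an ORAM for $K$ words of $O(\log K)$ bits whose physical access pattern has a law independent of the logical accesses. It uses $O(1)$ words of client memory, and its space overhead and expected amortized time overhead are polylogarithmic in $K$.

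We use $2\Lambda+1$ independent copies of this ORAM. Their contents, and their client states between sessions, are stored in shared form. By (6), they add $O(L)$ communication per step and $O(KL)$ storage.

*Privacy.* Fix all inputs. The public schedule is a function of the announced labels and of the physical access patterns of the auxiliary ORAMs. The announced labels are independent and uniform. Given all labels, the auxiliary patterns have a fixed law. Now apply Lemma 4, conditioning on the labels and on the randomness of the auxiliary ORAMs. It follows that each server's view has a law independent of the inputs.

*Correctness.* The logs fail independently. So a decoding fails with probability at most $2^{2\Lambda}16^{-\Lambda}=4^{-\Lambda}$. The first $m$ users perform at most $2m$ decodings, and $2m\,4^{-\Lambda}\le m2^{-\lambda}$.

*Cost.* There are three steps per user on average. By Lemma 5 and (6), the communication per user is

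$$O\big(\Lambda(h+1)\ell\big)=O(L\log K/\log d),$$

and the storage is $O(KL)$. A user flushes one node at a time, which takes $O(M\ell)=O(L)$ bits of memory. $\square$

## 9 Conclusion

The sum $X+T$ is the price of secure and private retrieval when there is only one round, or when fixed storage must serve users forever. With a short extra round and rare refreshes, the asymptotic price is $\max(X,T)$. Hidden shift alignment achieves this, and it remains useful with writes and, under one-way functions, with a single server.

Several questions remain open. We have not determined $C_{\rm S}$ for finite $K$ when $0<X<T$, and our results do not settle the one-round capacity for finite $K$. We do not know whether the region in Theorem 4 is optimal. It would be especially interesting to obtain constant overhead in Corollary 1 with blocks of polynomial length.

## Appendix A: Achievability in Theorem 1

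For $T\le X$, use the first part of Theorem 3. For $T>X$, we precompute a response for each index, following the structure of [2], [4], and hide which response is which.

Put $n=N-X$ and $t=T-X$, so that $1\le t<n$. Share vectors $x\in\mathbb F_q^n$ by (5) with $X$ in place of $E$. For each $|\mathcal T|=T$, the law of the shares at $\mathcal T$ depends on $x$ only through $H_{\mathcal T}x$, where $H_{\mathcal T}$ is a $t\times n$ matrix of rank $t$.

Let $L=n^K$ and $s_i=t^{K-i}(n-t)^{i-1}$. Then $ns_i=t(s_i+s_{i+1})$. For $i<K$, choose a linear map $\Phi_i$ from $n\times s_i$ matrices to $n\times s_{i+1}$ matrices such that

$$Z\mapsto\big(H_{\mathcal T}Z,\ H_{\mathcal T}\Phi_i(Z)\big)$$

is bijective for every $\mathcal T$. For each $\mathcal T$, the determinant is a nonzero polynomial in the entries of $\Phi_i$. So a common choice exists for large $q$.

To build the response for $\theta$, multiply each $W_k$ by an independent uniform invertible matrix $R_k$. For $k\in J\subseteq[1:K]$, form $n\times s_{|J|}$ matrices $Z_{k,J}$ as follows.

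- The matrices $Z_{\theta,J}$ partition the symbols of $R_\theta W_\theta$.
- For $k\ne\theta$, the matrices $Z_{k,J}$ with $\theta\notin J$ use disjoint sets of symbols of $R_kW_k$, and $Z_{k,J\cup\{\theta\}}=\Phi_{|J|}(Z_{k,J})$.

The response consists of shares of the columns of $B_J=\sum_{k\in J}Z_{k,J}$, for all nonempty $J$. It determines $R_\theta W_\theta$, because $B_{\{\theta\}}=Z_{\theta,\{\theta\}}$ and, for nonempty $J$ not containing $\theta$,

$$B_{J\cup\{\theta\}}-\Phi_{|J|}(B_J)=Z_{\theta,J\cup\{\theta\}}.$$

Its length is

$$N\sum_{i=1}^K\binom Ki s_i=N\,\frac{n^K-t^K}{n-t}=L/C_{\rm D}.$$

For every $\theta$, the maps $W_k\mapsto(H_{\mathcal T}Z_{k,J})_{J\ni k}$ are independent uniform surjective linear maps. Hence, given $W$, the shares at $\mathcal T$ have a law independent of $\theta$.

The encoder builds the $K$ responses independently. It stores response $\theta$ in slot $\theta+\kappa \bmod K$, with $\kappa$ uniform. It shares $\kappa$ and all the random matrices additively among the $N$ servers. The user fetches these and then requests slot $\theta+\kappa$.

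The shift $\kappa$ is independent of $W$ and the storage at $\mathcal T$ jointly, which gives privacy. Any $X$ servers hold uniform shares, which gives security. Reusing $\kappa$ and the matrices over many blocks makes the first round negligible. $\square$

## Appendix B: Proof of Corollary 1

Apply Theorem 5 with $d=\Theta((\log K)^{1/3})$. Then (2) becomes $L\ge\lambda^2K^{o(1)}$, and the overhead is $O(\log K/\log\log K)$.

In that scheme, the two shares of a string $x$ are $z$ and $z+x$, with $z$ uniform. Let the single server play Server 2. The client keeps a counter and the key of a pseudorandom function, which exists if one-way functions do [24], [25].

Each time the client uploads a record, key, directory or auxiliary word, it derives $z$ from the next counter value. The server stores that $\lambda$-bit value in the clear with the item. With every answer, the server returns the counter values of the items involved. The client can then compute the answer of Server 1 itself, processing one item at a time.

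A read involves at most $M$ records. By (6), the counter values therefore change communication and storage by only a constant factor.

If the pseudorandom function is replaced by a random function, the server sees exactly the view of Server 2, together with counter values determined by the public schedule. This view is independent of the inputs, so the real views are computationally indistinguishable. The error bound of Theorem 5 is unchanged. Over $\mathbb F_2$, every answer is a list of XORs of stored strings. $\square$
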